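# When Is the Cyclic Seesaw Process as Fast as Steepest Descent?

Claude

*Autonomous unpublished manuscript*

**Abstract** The cyclic (seesaw) form of steepest descent splits the parameter vector into $M$ subvectors and takes a gradient step in each in turn. This paper asks for which constant gains the splitting leaves the worst-case linear convergence factor unchanged. The setting is unconstrained minimization of $\mu$-strongly convex losses with $\Lambda$-Lipschitz gradient, with $\mu<\Lambda$ and gain $0<a<2/\Lambda$. With two subvectors, the factor is exactly that of steepest descent at every such gain, and the factor $1-a\mu$ persists up to a gain determined by $\mu$ and the subvector Lipschitz constants. With three or more subvectors, the factor is strictly worse at $a=2/(\mu+\Lambda)$. The two factors agree for all condition numbers if and only if $a\Lambda\le1$ when $M=3$ or $4$, and if and only if $a\Lambda\le 6M/(M^2-1)$ when $M\ge50$. For the remaining $M$, the threshold is located within a factor of $7/3$.

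**Keywords** Cyclic optimization · Block coordinate optimization · Steepest descent · Gain selection · Worst-case convergence rate · Convex interpolation

## 1 Introduction

Steepest descent can be run on the full parameter vector, or it can be run cyclically, with each subvector updated from the latest values of the others. Spall [1] calls the cyclic scheme a seesaw process. In numerical studies with two subvectors, he found that seesaw roughly kept pace with the standard method, or outran it, at a common gain. It also tolerated more "aggressive" gains. He left open whether a general property lies behind these observations, and he extended his convergence theory from two subvectors to any number $M$.

This suggests a question: for which $M$ and which gains does splitting cost *nothing*, in the sense that the worst-case convergence factor is exactly that of steepest descent?

Let us consider $\mu$-strongly convex losses with $\Lambda$-Lipschitz gradient and a constant gain $a$. Call $\gamma\in(0,2)$ *safe* for $M$ if the two worst-case factors coincide whenever $a\Lambda=\gamma$, for every condition number $\Lambda/\mu>1$. Table 1 collects the answers proved here, in terms of

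$$c_M:=\frac{6M}{M^2-1}.$$

**Table 1** Safe and unsafe values of $\gamma=a\Lambda\in(0,2)$

| Subvectors | Safe | Not safe |
|---|---|---|
| $M=2$ | all $\gamma$ | none |
| $M=3,4$ | $\gamma\le1$ | $\gamma>1$ |
| $5\le M\le49$ | $\gamma\le3/(M+1)$ | $\gamma>\min\{1,c_M\}$ |
| $M\ge50$ | $\gamma\le c_M$ | $\gamma>c_M$ |

Thus, the two-stage process is the only splitting that is free at every gain. The customary gain $1/\Lambda$ is safe for up to four subvectors and is not safe for seven or more. The classification is complete except in the third row. For two subvectors, we also give a nonasymptotic bound that covers aggressive gains.

## 2 Background and Related Literature

Let $L(\boldsymbol\theta)$ be a loss on $\mathbb R^p$ with gradient $\boldsymbol g$, minimizer $\boldsymbol\theta^*$, and minimum $L^*$. For $0<\mu<\Lambda$, let $\mathcal F(\mu,\Lambda)$ be the class of $\mu$-strongly convex losses with $\Lambda$-Lipschitz gradient. Let $\hat{\boldsymbol\theta}_k$ be the estimate after $k$ full cycles. The *factor* of a run is

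$$\limsup_{k\to\infty}\|\hat{\boldsymbol\theta}_k-\boldsymbol\theta^*\|^{1/k}.$$

Let $R_M=R_M(a,\mu,\Lambda)$ be the supremum of the factor over all dimensions, partitions into $M$ subvectors, losses in $\mathcal F(\mu,\Lambda)$, and initial conditions. The case $M=1$ is steepest descent, for which it is classical that

$$R_1=\max\{1-a\mu,\ a\Lambda-1\}.$$

Appending a decoupled scalar parameter that starts at its optimal value shows that $R_M\le R_{M+1}$.

The standard general guarantee for the cyclic method is due to Beck and Tetruashvili [2]. At $a=1/\Lambda$, it contracts $L-L^*$ by $1-\mu/(2(M+1)\Lambda)$ per cycle. For $M\le4$, the results below give the exact asymptotic value $(1-\mu/\Lambda)^2$, which improves the exponent by a factor of at least $4(M+1)$.

Sun and Hong [3] and Li et al. [4] improve the order of dependence on $M$ for several classes of losses. Sun and Ye [5] show that, with many coordinates and coordinatewise gains, the cyclic method can be far slower than steepest descent. Kamri et al. [6, 7] compute finite-horizon worst-case bounds for convex losses by semidefinite programming. None of these results identifies when $R_M=R_1$.

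Direct comparisons with steepest descent are known under additional structure. Saha and Tewari [8] assume isotonicity of the gradient step and a suitable initial condition. Young's theory of overrelaxation [9] and the optimal gains of Peng and Yin [10] apply to the present algorithm when the loss is a two-block quadratic whose diagonal Hessian blocks are identity matrices. No such structure is assumed here.

Let us also credit the tools. We use the interpolation inequalities of Taylor et al. [11], which extend to infinite sets (Azagra and Mudarra [12]). The proof of Theorem 3.1 applies the weighted off-by-one inequality of Lessard et al. [13] at each subiteration. The proof of Theorem 3.2 uses a multiplier of the type introduced by Zames and Falb [14]. Rotating trajectories are used as worst cases for momentum methods by Goujaud et al. [15]. Contracting spirals, with matching frequency-domain bounds, are used by Pasechnyuk-Vilensky and Takáč [16] and by Pokutta and Stellato [17]. The additional feature of the cyclic setting is that the gradient in the resting subvectors does not enter the recursion. The constructions of Sect. 3.4 exploit this freedom.

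## 3 Algorithm and Convergence Analysis

### 3.1 Seesaw Algorithm and Interpolation Inequalities

Let $P_t$ be the orthogonal projection onto the subvector updated at subiteration $t$, so that $P_{t+M}=P_t$. Let $z_t$ be the error after $t$ subiterations, so that $z_{kM}=\hat{\boldsymbol\theta}_k-\boldsymbol\theta^*$. The algorithm is

$$z_{t+1}=z_t-aP_t\,\boldsymbol g(\boldsymbol\theta^*+z_t),\qquad t=0,1,2,\ldots. \tag{1}$$

For all gains considered below, every nonzero step strictly lowers $L$. Hence, the acceptance test in [1] never alters (1).

Given $r\in(0,1)$ with $r\ge1-a\mu$, put $\varepsilon=1-r$ and

$$h(z)=a\,[L(\boldsymbol\theta^*+z)-L^*]-\frac\varepsilon2\|z\|^2 .$$

This function is convex and has minimum value $0$ at the origin. If $L\in\mathcal F(\mu,\Lambda)$, its gradient is $(a\Lambda-\varepsilon)$-Lipschitz. Write

$$h_t=h(z_t),\qquad u_t=\nabla h(z_t),\qquad x_t=P_tz_t,\qquad b_t=P_tu_t .$$

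Then (1) gives

$$z_{t+1}=z_t-\varepsilon x_t-b_t,\qquad x_{t+M}=rx_t-b_t,\qquad z_t=x_t+\cdots+x_{t+M-1}. \tag{2}$$

For $\ell>0$ and any family of triples $(z_i,u_i,h_i)$, define

$$I(j,i):=h_i-h_j-\langle u_j,z_i-z_j\rangle-\frac1{2\ell}\|u_i-u_j\|^2. \tag{3}$$

The index $*$ refers to the triple $(0,0,0)$. The following facts are known [7, 11, 12]; we include the short proofs.

**Lemma 3.1**

(a) *Suppose that the triples are points, gradients, and values of a differentiable convex function $h$. If $\nabla h$ is $\ell$-Lipschitz, then $I(j,i)\ge0$. If only the partial gradient $P\nabla h$ is $\ell$-Lipschitz in the subvector $Pz$, the same holds with $P(u_i-u_j)$ in the last term of* (3).

(b) *If a family of triples, finite or infinite, satisfies $I(j,i)\ge0$ for all $i,j$, then it consists of points, gradients, and values of a convex function with $\ell$-Lipschitz gradient.*

*Proof* (a) The function $h(z)-\langle u_j,z\rangle$ is minimized at $z_j$. Compare its minimum with its value at $z_i-P(u_i-u_j)/\ell$, and bound that value by the descent lemma. Take $P$ to be the identity for the first assertion.

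(b) Let
$$\phi(u)=\sup_j\Big\{\langle z_j,u\rangle-h_j+\frac{\|u-u_j\|^2}{2\ell}\Big\}.$$
By hypothesis, the supremum at $u=u_i$ is attained at $j=i$. Thus, $\phi$ is proper, closed, and $(1/\ell)$-strongly convex, with $z_i\in\partial\phi(u_i)$ and $\phi(u_i)=\langle z_i,u_i\rangle-h_i$. Its convex conjugate is the required function. □

### 3.2 Two Subvectors

We say that $L$ has *subvector constant* $\Lambda_{\rm sub}$ if each partial gradient is $\Lambda_{\rm sub}$-Lipschitz in its own subvector, with the other subvector held fixed.

**Theorem 3.1** *Suppose that $M=2$ and that $L$ is differentiable and $\mu$-strongly convex. Let $a>0$, and let $r\in(0,1)$ satisfy $r\ge1-a\mu$. Suppose that either*

(i) *$\boldsymbol g$ is $\Lambda$-Lipschitz and $a\Lambda\le1+r$, or*

(ii) *$L$ has subvector constant $\Lambda_{\rm sub}$ and $a\Lambda_{\rm sub}\le1+r(1+r)/2$.*

*Then*

$$L(\hat{\boldsymbol\theta}_k)-L^*\le6\,r^{2k-1}\,[L(\hat{\boldsymbol\theta}_0)-L^*],\qquad k\ge1. \tag{4}$$

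*In particular, $R_2=R_1$ for all $0<\mu<\Lambda$ and $0<a<2/\Lambda$.*

*Remark 3.1* Separate gains $a_1,a_2$ and subvector constants $\Lambda_1,\Lambda_2$ are covered by dividing the $m$th subvector by $\sqrt{a_m}$. Then (4) holds if $r\ge1-\mu\min_ma_m$ and $\max_ma_m\Lambda_m\le1+r(1+r)/2$.

*Proof* Take $\ell=2r$ in case (i) and $\ell=r(3+r)/2\le2r$ in case (ii). By the gain conditions, Lemma 3.1(a) applies to $h$ in its full or its subvector form, respectively. In both cases, $I(*,t)\ge0$ gives

$$\|b_t\|^2\le4rh_t. \tag{5}$$

Let us show that

$$\Phi_t:=h_t-\frac{\varepsilon}{4r}\|b_t\|^2+\frac\varepsilon2\|x_{t+1}\|^2+\frac{\varepsilon}{2r}\|x_{t+2}\|^2$$

satisfies $\Phi_{t+1}\le r\Phi_t$.

Put $q=P_tu_{t+1}$, so that $u_{t+1}=b_{t+1}+q$. By (2), $z_{t+1}-rz_t=\varepsilon x_{t+1}-b_t$. We use the inequality $rI(t+1,t)+\varepsilon I(t+1,*)\ge0$. In case (ii), its two terms are taken with the projections $P_t$ and $P_{t+1}$, respectively. This yields

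$$h_{t+1}-rh_t\le\varepsilon\langle b_{t+1},x_{t+1}\rangle-\langle q,b_t\rangle-\frac{\varepsilon}{4r}\|b_{t+1}\|^2-D,$$

where

$$D=\frac14\|q-b_t\|^2+\frac{\varepsilon}{4r}\|q\|^2\ \text{ in case (i)},\qquad D=\frac{\|q-b_t\|^2}{3+r}\ \text{ in case (ii)}.$$

Also by (2),

$$\|x_{t+3}\|^2-r^2\|x_{t+1}\|^2=\|b_{t+1}\|^2-2r\langle b_{t+1},x_{t+1}\rangle .$$

When these relations are substituted in $\Phi_{t+1}-r\Phi_t$, all terms containing $b_{t+1}$ cancel, leaving

$$\Phi_{t+1}-r\Phi_t\le\frac\varepsilon4\|b_t\|^2-\langle q,b_t\rangle-D=
\begin{cases}-\dfrac{1}{4r}\|q+rb_t\|^2&\text{in case (i)},\\[2mm] -\dfrac1{3+r}\Big\|q+\dfrac{1+r}2\,b_t\Big\|^2&\text{in case (ii)}.\end{cases}$$

It remains to compare $\Phi_t$ with the loss. Let

$$G_t=a[L(\boldsymbol\theta^*+z_t)-L^*]=h_t+\frac{\varepsilon}{2}\|z_t\|^2.$$

Convexity of the squared norm gives $\|x_2\|^2\le r\|x_0\|^2+\|b_0\|^2/\varepsilon$. Hence, by (5),

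$$\Phi_0\le G_0+\frac{\|b_0\|^2}{2r}\le3G_0.$$

Further, (5) implies $\Phi_t\ge rh_t+\varepsilon\|z_{t+1}\|^2/2$. Therefore,

$$G_{t+1}\le\Phi_{t+1}/r+\Phi_t\le2\Phi_t\le6r^tG_0 .$$

Taking $t+1=2k$ proves (4). The choice $r=R_1$ in case (i) gives $R_2\le R_1$, and the reverse inequality was noted in Sect. 2. □

The first corollary quantifies what aggressive gains achieve in the worst case. Since $\Lambda$ can be nearly $2\Lambda_{\rm sub}$, the guaranteed exponent can be nearly twice that of optimally tuned steepest descent.

**Corollary 3.1** *Let $M=2$, and consider the $\mu$-strongly convex losses with subvector constant $\Lambda_{\rm sub}>\mu$. For $0<a\le4/(2\Lambda_{\rm sub}+3\mu)$, the worst-case factor is exactly $1-a\mu$. The best worst-case factor over all constant gains lies between*

$$\frac{\Lambda_{\rm sub}-\mu}{\Lambda_{\rm sub}+\mu}\qquad\text{and}\qquad\frac{2\Lambda_{\rm sub}-\mu}{2\Lambda_{\rm sub}+3\mu}.$$

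*Proof* With $r=1-a\mu$, we have $1+r(1+r)/2\ge2-3a\mu/2\ge a\Lambda_{\rm sub}$, so case (ii) applies. The lower bounds follow from the separable quadratic with curvatures $\mu$ and $\Lambda_{\rm sub}$. □

For quadratic losses, the comparison holds one problem at a time.

**Corollary 3.2** *Let $\boldsymbol H$ be symmetric positive definite, with any partition into two subvectors, and let $0<a<2/\lambda_{\max}(\boldsymbol H)$. The spectral radius of $(\boldsymbol I-aP_1\boldsymbol H)(\boldsymbol I-aP_0\boldsymbol H)$ is at most that of $\boldsymbol I-a\boldsymbol H$.*

*Proof* Apply case (i) to $\boldsymbol\theta^T\boldsymbol H\boldsymbol\theta/2$. Take $\mu$ and $\Lambda$ to be the extreme eigenvalues of $\boldsymbol H$, and let $r$ decrease to the spectral radius of $\boldsymbol I-a\boldsymbol H$. □

### 3.3 Safe Gains for Three or More Subvectors

**Theorem 3.2** *Suppose that $0<\mu<\Lambda$ and $0<a\Lambda\le\gamma$, where*

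(i) *$M\in\{3,4\}$ and $\gamma=1$, or*

(ii) *$M\ge5$ and $\gamma=3/(M+1)$, or*

(iii) *$M\ge50$ and $\gamma=c_M$.*

*Then $R_M=R_1=1-a\mu$.*

The proof reduces the theorem to the following inequality for a Hermitian form.

**Lemma 3.2** *Let $(M,\gamma)$ equal $(4,1)$, or let it be as in* (ii) *or* (iii). *Let $0<\varepsilon<\gamma$ and $\zeta\in\mathbb C$ with $|\zeta|=1$. Put*

$$r=1-\varepsilon,\quad \ell=\gamma-\varepsilon,\quad\sigma=r^{1/M},\quad\beta=2/M,\quad c=|1-\zeta|^2 .$$

*For $U_0,\ldots,U_{M-1}\in\mathbb C$, not all zero, put $U_M=\zeta U_0$ and $N=\sum_{s=1}^M|U_s|^2$. Then*

$$\begin{aligned}F:={}&\Big(1+\frac{\varepsilon}{2r}\Big)|U_0|^2-\beta\sum_{s=1}^M\sigma^{M-s}\operatorname{Re}(U_s\bar U_0)\\
&-\frac1{2\ell}\Big[\sum_{s=0}^{M-1}|U_s-\sigma U_{s+1}|^2+\beta(rc+\varepsilon)N\Big]<0 .\end{aligned}$$

*Proof* The claim is immediate if $U_0=0$, so let $U_0=1$. Note that $\operatorname{Re}\zeta=1-c/2$.

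*The case $(M,\gamma)=(4,1)$.* Here $\ell=r=\sigma^4$. With $U=(U_1,U_2,U_3)^T$, expansion gives

$$2rF=-\sigma^2-\varepsilon/2+2\operatorname{Re}(f^*U)-U^*AU .$$

The matrix $A$ is tridiagonal, with diagonal entries $K+\sigma$ and off-diagonal entries $-\sigma$, and

$$K=1-\sigma+\sigma^2+\frac{\varepsilon+rc}2,\qquad f=\sigma\Big(1-\frac{r\sigma^2}2,\ -\frac{r\sigma}2,\ \zeta-\frac r2\Big)^T .$$

Subtracting $\sigma|U_2-U_3|^2$ from $U^*AU$ shows that

$$A\succeq\operatorname{diag}(B,K),\qquad B=\begin{pmatrix}K+\sigma&-\sigma\\-\sigma&K\end{pmatrix}.$$

Because $K\ge\sigma$, we have $\det B\ge K^2$. Because $f_2(2f_1+f_2)\le0$, it follows that

$$2\operatorname{Re}(f^*U)-U^*AU\le\frac{K(f_1^2+f_2^2)+\sigma f_2(2f_1+f_2)}{\det B}+\frac{|f_3|^2}{K}\le\frac{\|f\|^2}K .$$

It is therefore sufficient to show that $\|f\|^2<(\sigma^2+\varepsilon/2)K$. The coefficient of $c$ is $r\sigma^2/2$ on the left and is larger on the right, so we may take $c=0$.

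Put $y=\sigma^2\in(0,1)$. Then $\varepsilon=1-y^2$ and $\sigma\le(1+y)/2$, so

$$4\|f\|^2=8y-4y^3-4y^4+y^5+y^6+y^7\le8y-4y^3-y^4,$$

$$4(\sigma^2+\varepsilon/2)K\ge(1+2y-y^2)(2+y-y^2).$$

The second bound minus the first equals

$$2-3y-y^2+y^3+2y^4=2\Big(y^2-\frac12\Big)^2+y\Big(y-\frac12\Big)^2+\Big(2y^2-\frac{13}4y+\frac32\Big).$$

This is positive, since the last quadratic has negative discriminant.

*Cases* (ii) *and* (iii). Here $\gamma\le1/2$ and $\gamma\le c_M$. Put

$$E=\sum_{s=0}^{M-1}|U_{s+1}-U_s|^2,\qquad n=\frac NM,\qquad\ell'=\frac\ell r,\qquad\delta=\frac\varepsilon{2r}+\varepsilon\ell .$$

We have $\sum_s|U_s-\sigma U_{s+1}|^2=\sigma E+(1-\sigma)^2N>rE$, and

$$\beta\sum_{s=1}^M(1-\sigma^{M-s})\operatorname{Re}U_s\le2\varepsilon\sqrt n\le\varepsilon\ell+\frac{\varepsilon n}\ell .$$

Consequently,

$$F<\widetilde F:=1+\delta-\beta\operatorname{Re}\sum_{s=1}^MU_s-\frac{E}{2\ell'}-\frac{cn}{\ell'} . \tag{6}$$

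Since $\gamma\le1/2$,

$$\delta\le\frac\varepsilon r\le\frac{\varepsilon(1-\gamma)}{r\gamma}=1-\frac{\ell'}\gamma . \tag{7}$$

Let us show that $\widetilde F\le0$. Write $U_s=1+(\zeta-1)s/M+W_s$, so that $W_0=W_M=0$. Then $E=c/M+E_W$, where $E_W=\sum_s|W_{s+1}-W_s|^2$. Summation by parts and the Cauchy–Schwarz inequality give

$$\Big|\sum_sW_s\Big|^2=\Big|\sum_{s=0}^{M-1}\Big(\frac{M-1}2-s\Big)(W_{s+1}-W_s)\Big|^2\le\frac{M(M^2-1)}{12}E_W=\frac{M^2E_W}{2c_M}.$$

Hence, $\beta|\sum_sW_s|\le\ell'/c_M+E_W/(2\ell')$. Substituting in (6), and then using (7) and $\ell'\le\gamma\le c_M$, we obtain

$$\widetilde F\le\delta-1+\frac{\ell'}{c_M}+\frac c{\ell'}\Big[\frac{\ell'(M+1)-1}{2M}-n\Big]\le\frac c{\ell'}\Big[\frac{\gamma(M+1)-1}{2M}-n\Big]. \tag{8}$$

In case (ii), the last bracket is $1/M-n$. It is nonpositive because $N\ge|U_M|^2=1$.

In case (iii), suppose that $\widetilde F>0$. Then (8) and $M\ge50$ imply

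$$n<\frac3{M-1}-\frac1{2M}<0.0513 .$$

By (7), $\ell'(1+\delta)\le\ell'(2-\ell'/\gamma)\le\gamma$. Thus, (6) implies $E<2c_M(1+2\sqrt n)$.

On the other hand, $|U_0|=|U_M|=1$ and some $|U_s|^2$ is at most $n$. Therefore,

$$2(1-n)\le\sum_{s=0}^{M-1}\big||U_{s+1}|^2-|U_s|^2\big|\le2\sqrt{EN}.$$

Since $2Mc_M<12.01$, these inequalities give

$$0.9<(1-n)^2\le EMn<12.01\,n(1+2\sqrt n)<0.896,$$

a contradiction. □

*Proof of Theorem 3.2* Since $R_3\le R_4$, we may take $M=4$ in case (i). By enlarging $\Lambda$, we may assume $a\Lambda=\gamma$.

Consider a run with factor $\rho$, and let $\Delta_k=\|\hat{\boldsymbol\theta}_{k+1}-\hat{\boldsymbol\theta}_k\|$. As in [2], a cycle lowers $L$ by at least $\Delta_k^2/(2a)$, while

$$\sqrt{2\mu[L(\hat{\boldsymbol\theta}_k)-L^*]}\le\|\boldsymbol g(\hat{\boldsymbol\theta}_k)\|\le(1/a+\sqrt M\Lambda)\Delta_k .$$

Hence, $\rho<1$.

Suppose, by contradiction, that $\rho>1-a\mu$. Choose $r\in(\rho,(1+\rho)/2]$, define $h$ as in Sect. 3.1, and use the notation of Lemma 3.2. Since $r>\rho$, the weighted series below converge. The letter $C$ denotes positive constants that depend only on $M,a,\mu,\Lambda$, and $\rho$.

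Lemma 3.1 gives

$$\sum_{t\ge M}\sigma^{-2t}\big[I(t,t+1)+\beta r^2I(t,t-M)+\beta r\varepsilon I(t,*)\big]\ge0 . \tag{9}$$

For $t>M$, the coefficient of $h_t$ in (9) is $\sigma^{-2t}(\sigma^2-1+\beta\varepsilon)$. This is nonpositive because $\sigma^2=(1-\varepsilon)^\beta\le1-\beta\varepsilon$. Since $h_t\ge0$, these terms may be dropped.

By (2), the inner products in the bracket of (9) add up to

$$\begin{aligned}&\langle u_t,z_t-z_{t+1}\rangle+\beta r\langle u_t,z_t-rz_{t-M}\rangle\\
&\quad=\frac\varepsilon{2r}\big(r^2\|x_t\|^2-\|x_{t+M}\|^2\big)+\Big(1+\frac\varepsilon{2r}\Big)\|b_t\|^2-\beta r\sum_{s=1}^M\langle u_t,b_{t-s}\rangle .\end{aligned}$$

After multiplication by $\sigma^{-2t}$, the first term on the right telescopes. Set $u_t=b_t=0$ for $t<0$. The finitely many initial terms are bounded in absolute value by $C\|z_0\|^2$. Thus, (9) yields $\sum_{t\in\mathbb Z}\sigma^{-2t}S_t\ge-C\|z_0\|^2$, where

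$$\begin{aligned}S_t={}&\Big(1+\frac\varepsilon{2r}\Big)\|b_t\|^2-\beta r\sum_{s=1}^M\langle u_t,b_{t-s}\rangle\\
&-\frac1{2\ell}\big[\|u_t-u_{t+1}\|^2+\beta r^2\|u_t-u_{t-M}\|^2+\beta r\varepsilon\|u_t\|^2\big].\end{aligned}$$

This sum splits over scalar coordinates. Fix a coordinate that is updated at the times $t\equiv m \pmod M$. Let $\tilde u_t$ be that coordinate of $\sigma^{-t}u_t$, and define

$$U_s(\omega)=\sum_{k\in\mathbb Z}\tilde u_{m+kM+s}\,e^{-\mathrm ik\omega}.$$

Then $U_{s+M}=\zeta U_s$ with $\zeta=e^{\mathrm i\omega}$. By Parseval's identity and the relation $|r-\bar\zeta|^2+r\varepsilon=rc+\varepsilon$, this coordinate contributes exactly $(2\pi)^{-1}\int_0^{2\pi}F\,d\omega$.

Lemma 3.2 and compactness give $F\le-N/C$, uniformly for $r\in[\rho,(1+\rho)/2]$ and $|\zeta|=1$. Hence,

$$\sum_{t\ge0}\sigma^{-2t}\|u_t\|^2\le C\|z_0\|^2 .$$

The function $h$ is strongly convex with modulus $a\mu-\varepsilon\ge\rho-(1-a\mu)>0$, so $\|z_t\|\le C\|u_t\|$. Letting $r\downarrow\rho$, we obtain

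$$\sum_{k\ge0}\rho^{-2k}\|z_{kM}\|^2\le C\|z_0\|^2.$$

We finish with the tail argument of Datko [18]. The same estimate applies to the run restarted at any $\hat{\boldsymbol\theta}_j$. Thus, the tails $T_j=\sum_{k\ge j}\rho^{-2k}\|z_{kM}\|^2$ satisfy $T_j\le C(T_j-T_{j+1})$ and decay geometrically. The factor of the run is then strictly less than $\rho$, a contradiction. Therefore, $R_M\le1-a\mu=R_1$. □

### 3.4 Loss Functions for Which Seesaw Is Slower

The next two theorems give the last column of Table 1.

**Theorem 3.3** *Suppose that $M\ge3$, $0<\mu<\Lambda$, and $a=2/(\mu+\Lambda)$. Then $R_M>R_1$.*

*Remark 3.2* As the condition number varies, $2\Lambda/(\mu+\Lambda)$ takes every value in $(1,2)$. Hence, no $\gamma>1$ is safe for $M\ge3$.

**Theorem 3.4** *Suppose that $M\ge4$ and $c_M<\gamma<2$. There are constants $\delta_0>0$ and $\kappa_0$, depending only on $M$ and $\gamma$, such that*

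$$R_M\ge1-(1-\delta_0)a\mu>1-a\mu=R_1$$

*whenever $a\Lambda=\gamma$ and $\Lambda/\mu\ge\kappa_0$.*

*Remark 3.3* Above $c_M$, splitting therefore costs a fixed fraction of the convergence exponent, however ill-conditioned the class is.

Both proofs prescribe a trajectory and then interpolate a loss. Throughout this subsection,

$$\varepsilon=a\mu,\qquad r=1-\varepsilon,\qquad\ell=a(\Lambda-\mu).$$

Suppose that triples $(z_t,u_t,h_t)$, $t\in\mathbb Z$, satisfy (2) and all inequalities $I(j,i)\ge0$, and that $z_t,u_t\to0$ as $t\to\infty$. Lemma 3.1(b) supplies a function $h$, and $\nabla h(0)=0$ by continuity. Then $L=(h+\varepsilon\|\cdot\|^2/2)/a$ belongs to $\mathcal F(\mu,\Lambda)$, has minimizer $0$, and produces the prescribed run from $z_0$.

Let us describe the triples. Each subvector is a single real or complex number, with $\mathbb C$ identified with $\mathbb R^2$. Choose $\lambda$ with $\varrho=|\lambda|\in(0,1)$, and choose numbers $w_0,\ldots,w_{M-1}$ with real sum $V$. Put

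$$\sigma=\varrho^{1/M},\qquad V_d=\sum_{s<d}w_s,\qquad v_s=\sigma^{-2s}w_s,$$

and let $X_{m+kM}=\sigma^m\lambda^k$ for $0\le m<M$ and $k\in\mathbb Z$.

At time $t$, consider the subvector whose next update is at time $t+s$, where $0\le s<M$. Give it the entry $X_{t+s}$ in $z_t$ and the entry $v_sX_{t+s}$ in $u_t$. Set $h_t=V\sigma^{2t}/2$. The sequence $z_{kM}$ has factor $\varrho$, and (2) holds when $w_0=r-\lambda$.

Write $n=kM+d$ with $0\le d<M$. Let $\chi_s=1$ if $s<d$ and $\chi_s=0$ otherwise. Between times $j$ and $j+n$, the subvector with waiting time $s$ is multiplied by $\lambda^{k+\chi_s}$, and its waiting time becomes $s-d$ modulo $M$. Substitution in (3) gives $I(j,j+n)=\sigma^{2j}J(n)$, where

$$\begin{aligned}J(n)={}&\frac V2\big(1-2\operatorname{Re}\lambda^k+\sigma^{2n}\big)+\operatorname{Re}\big[\bar V_d\,\lambda^k(1-\lambda)\big]\\
&-\frac1{2\ell}\sum_{s=0}^{M-1}\sigma^{2s}\big|v_s-\lambda^{k+\chi_s}v_{s-d}\big|^2 .\end{aligned} \tag{10}$$

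The subscripts of $v$ are read modulo $M$.

*Proof of Theorem 3.3* It is sufficient to treat $M=3$. Here $r=R_1$ and $\ell=2r$. For small $\eta>0$, let $\varrho=r+\eta^2$ and $\nu=1/(1+\sigma^2)$. Form two real families of triples, using

$$\lambda=\varrho,\qquad w=(-\eta^2,\ \eta,\ \eta^2),$$

and

$$\lambda=-\varrho,\qquad w=\Big(-\eta^2,\ \frac{\nu\eta}{1+\varrho},\ \frac{\nu\eta\varrho}{1+\varrho}+\eta^2\Big).$$

Let $J_+$ and $J_-$ be the respective functions (10). The first family satisfies (2).

In the second family, replace each triple $(z,u,h)$ by $(z,\ \ell z-u,\ \ell\|z\|^2/2-h)$. Expansion of (3) shows that this replacement interchanges $I(j,i)$ and $I(i,j)$. The new family satisfies (2), because $r-(\ell+\eta^2)=-\varrho$.

Take the orthogonal sum of the first family and the new one, so that each subvector lies in $\mathbb R^2$ and the values $h_t$ add. For the combined triples,

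$$I(j,j+n)=\sigma^{2j+n}\big[\sigma^{-n}J_+(n)+\sigma^nJ_-(-n)\big].$$

Let $C_n=(\sigma^n+\sigma^{-n})/2$. Formula (10) gives the following values, up to errors $O(\eta C_n)$ that are uniform in $n$.

| $n \bmod 3$ | $\sigma^{-n}J_+(n)/\eta$ | Lower bound for $\sigma^{n}J_-(-n)/\eta$ |
|---|---|---|
| 0 | $C_n-1$ | $\nu(C_n-1)$ |
| 1 | $C_n-1/\sigma$ | $\nu C_n$ |
| 2 | $C_n-\sigma$ | $\nu(C_n-1/\sigma)$ |

For $n\ne0$, we have $C_n\ge C_1$. Each row sum, divided by $C_n$, is increasing in $C_n$. With $C_1$ in place of $C_n$, the three row sums are

$$\frac{(1+\nu)(1-\sigma)^2}{2\sigma},\qquad\frac\sigma2,\qquad\frac{(1-\nu)(1-\sigma^2)}{2\sigma}.$$

All three have positive limits as $\eta\to0$. Thus, for small $\eta$, the row sums dominate the errors for every $n\ne0$, and all the interpolation inequalities hold. The resulting loss on $\mathbb R^6$ has a run with factor $\varrho>R_1$. □

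*Proof of Theorem 3.4* Let

$$y_s=1-\frac{6s(M-s)}{M^2-1},\qquad0\le s<M,$$

extended with period $M$. This is the normalized Green function of the $M$-cycle, and direct summation gives

$$y_0=1,\qquad\sum_{s=0}^{M-1}y_s=0,\qquad\sum_{s=0}^{M-1}(y_s-y_{s-1})^2=2c_M .$$

Put

$$\tau=\frac13\Big(1-\frac{c_M}\gamma\Big)>0,\qquad Y_d=\sum_{s=0}^{d-1}y_s,\qquad D_d=\frac1{2\gamma}\sum_{s=0}^{M-1}(y_s-y_{s-d})^2 .$$

Define $A_0=0$, $A_M=M\tau$, and

$$A_d=(d+1)\tau-Y_d+D_d,\qquad 1\le d<M.$$

Let $\alpha_s=A_{s+1}-A_s$. Since $Y_1=1$ and $D_1=c_M/\gamma$, we have $\alpha_0=-\tau$.

For $0<\eta<1$ and small $\varepsilon$, choose

$$\varrho=1-(1-\tau\eta^2)\varepsilon,\qquad\lambda=\varrho\,e^{\mathrm i\eta\varepsilon},$$

$$w_0=r-\lambda,\qquad w_s=\varepsilon\eta^2\alpha_s+\mathrm i\,y_s\operatorname{Im}w_0\quad(1\le s<M).$$

The sum $V$ is real because the $y_s$ sum to zero. As $\varepsilon\to0$ with $\eta$ fixed, we have $\ell\to\gamma$ and

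$$\frac{w_s}\varepsilon\to\eta^2\alpha_s-\mathrm i\eta y_s,\qquad\frac V\varepsilon\to M\tau\eta^2,\qquad\frac{1-\lambda}\varepsilon\to1-\tau\eta^2-\mathrm i\eta .$$

The first limit includes $s=0$, because $\alpha_0=-\tau$. For $1\le d<M$, formula (10) with $k=0$ now gives

$$\lim_{\varepsilon\to0}\frac{J(d)}{\varepsilon^2}=\eta^2(-d\tau+A_d+Y_d-D_d)+O(\eta^4)=\tau\eta^2+O(\eta^4).$$

Fix $\eta$ so small that these $M-1$ limits are positive.

For general $n=kM+d$, put $\xi=1-\lambda^k$. The first term in (10) equals

$$\frac V2|\xi|^2+\frac V2|1-\xi|^2(\sigma^{2d}-1).$$

Therefore, $J(n)-V|\xi|^2/2$ is a polynomial of degree at most two in $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$. Its coefficients do not depend on $k$ and are $O(\varepsilon^2)$, and its constant term is $J(d)$. For $d=0$, it is a multiple of $|\xi|^2$.

Consequently, there are positive constants $C'$ and $C''$ such that, for all small $\varepsilon$ and all $k\in\mathbb Z$,

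$$J(n)\ge\begin{cases}(C'\varepsilon-C''\varepsilon^2)|\xi|^2,&d=0,\\ C'\varepsilon^2-C''\varepsilon^2|\xi|+(C'\varepsilon-C''\varepsilon^2)|\xi|^2,&1\le d<M.\end{cases}$$

Once $\varepsilon=\gamma\mu/\Lambda$ is small enough, both expressions are nonnegative for every $\xi$, and $R_1=1-\varepsilon$. The resulting loss on $\mathbb R^{2M}$ has a run with factor $\varrho$. This proves the theorem with $\delta_0=\tau\eta^2$. □

## 4 Example: Simple Quartic Loss Function

Let us compare the theory with the first test case in [1], $L(\boldsymbol\theta)=t_1^4+t_1^2+t_1t_2+t_2^2$. Its gradient is not globally Lipschitz, but Corollary 3.2 applies to the linearized iterations at the minimizer. The Hessian there has diagonal entries $2$ and eigenvalues $1$ and $3$.

At $a=0.15$, the steepest descent matrix has spectral radius $0.85$. The seesaw matrix has trace $1.4225$ and determinant $0.49$, so its spectral radius is approximately $0.837$. The errors reported in [1, Table 1] at $k=25$ and $k=50$ correspond to factors of $0.849$ and $0.837$, respectively. The same table shows seesaw trailing at $k=5$ and $k=10$. This is consistent with our results, which compare convergence factors and do not order individual iterates.

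For the quadratic model with this Hessian, the best factor of steepest descent is $1/2$, attained at $a=1/2$. Corollary 3.1 guarantees seesaw a factor of at most $3/7$ at the more aggressive gain $a=4/7$.

## 5 Concluding Remarks

For smooth, strongly convex losses, the two-stage seesaw process has exactly the worst-case factor of steepest descent at every gain in $(0,2/\Lambda)$. It can also use gains based on the subvector constants. The equality at every such gain fails as soon as there is a third subvector. Equality for all condition numbers survives precisely up to $a\Lambda=1$ for three or four subvectors, and precisely up to $a\Lambda=6M/(M^2-1)$ for $M\ge50$.

Several issues remain open. We have not determined the threshold for $5\le M\le49$; the number 50 comes from a simple estimate in Lemma 3.2 and is not claimed to be minimal. Above the threshold, we give only lower bounds on $R_M$. The losses in Sect. 3.4 have Lipschitz gradients but need not be twice differentiable, so the thresholds for quadratic losses may be larger. Finally, it would be of interest to know whether Theorem 3.1 extends to constraints on the separate subvectors, such as those in the identification problem that motivated [1].
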